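# HARNACK'S INEQUALITY FOR BALANCED SWITCHING DIFFUSIONS, UNIFORMLY IN THE SWITCHING RATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the weakly coupled elliptic systems of a diffusion that switches among $N$ modes, when nothing is known about the size of the switching rates. The operators are uniformly elliptic, in divergence form, with bounded measurable coefficients, and they may differ from mode to mode. The switching is assumed to be balanced: the rate matrix at $x$ has a positive invariant vector $\pi(x)$ whose logarithm is Lipschitz. We prove Harnack's inequality and two-sided potential estimates for the $\pi$-weighted sum of a nonnegative solution, and for the total density of a nonnegative solution of the forward system. The constants depend on the switching only through $N$ and the Lipschitz constant of $\log\pi$. When the diffusion matrices are Lipschitz and $d\ge3$, it follows that occupation times and hitting probabilities of the continuous component are locally comparable to those of Brownian motion, uniformly in the rates. Examples show that the constant can grow exponentially in $N$, that there is no accompanying Hölder estimate, and that continuity of $\pi$ does not suffice for the forward inequality.

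*AMS subject classifications:* 35J47, 35B45, 60J60, 60J45.

*Key words:* Switching diffusions, weakly coupled systems, Harnack's inequality, fast switching, invariant density.

## 1. Introduction

We consider a switching diffusion $(X(t),S(t))$ in $\mathbb R^d\times\mathcal S$, $\mathcal S=\{1,\dots,N\}$, and ask which form of Harnack's inequality survives when the switching rates are of arbitrary size. In mode $k$ the continuous component is driven by an elliptic operator $L_k$, and the mode jumps according to a rate matrix $Q(x)=[\lambda_{kj}(x)]$. Harmonic functions and potentials solve the *backward system*

$$L_ku_k+\sum_{j\in\mathcal S}\lambda_{kj}u_j=-f_k,\qquad k\in\mathcal S. \tag{1.1}$$

Invariant densities and occupation densities solve a *forward system*

$$L_ku_k+\sum_{j\in\mathcal S}\lambda_{jk}u_j=-f_k,\qquad k\in\mathcal S, \tag{1.2}$$

in which $L_k$ now stands for the adjoint operator.

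Ghosh, Arapostathis and Marcus [9] proved Harnack's inequality for (1.1) in order to solve an ergodic control problem. Their proof uses a lower bound on the rates only in its last step, as they point out, but it uses an upper bound throughout. Inequalities for such systems are also due to Mandras [15], Chen and Zhao [8], Arapostathis, Ghosh and Marcus [1], and Busca and Sirakov [4]. Jump diffusions are treated in [6] and, in scale-invariant form, by Chen and Meng [7]. Chen and Wu [5] recently obtained an inequality for the sum of the components of a nonlocal system on the line. In all these results the constant depends on the size of the coupling. They therefore give no uniform information when the switching is fast in some places, slow in others, and absent elsewhere.

We remove both bounds on the rates. We assume instead that there is a positive vector $\pi(x)$ with $\pi(x)Q(x)=0$ and $\log\pi$ Lipschitz. This covers every symmetric $Q(x)$, however rough, and every constant irreducible $Q$. Let $U=\sum_k\pi_ku_k$ for (1.1) and $U=\sum_ku_k$ for (1.2). For uniformly elliptic operators in divergence form with bounded coefficients, we show that every nonnegative solution with $f=0$ in a domain $\Omega$ satisfies

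$$\operatorname*{ess\,sup}_{\Omega'}U\le C\operatorname*{ess\,inf}_{\Omega'}U,\qquad \Omega'\Subset\Omega. \tag{1.3}$$

The constant depends neither on $Q$ nor on the ratios $\pi_k/\pi_j$. More generally, for $f\ge0$ the function $U$ obeys the same two-sided pointwise bounds as a superharmonic function. For one mode these are the theorems of Moser [16] and of Littman, Stampacchia and Weinberger [14]. To our knowledge, the uniformity in (1.3) is new even among constant matrices $Q$.

If the $L_k$ coincide and $\pi$ is constant, then $U$ solves a scalar equation and (1.3) is immediate. Otherwise, the switching can change $U$ by a fixed factor at any one scale, and we must show that these changes do not accumulate. We rank the components by size and construct a Lyapunov function in which the radius of a ball plays the role of time. Weighted sums of ranked components were used by Hendrickx and Tsitsiklis [12] for consensus dynamics, and that idea suggested ours. The summation over scales is in the spirit of Kilpeläinen and Malý [13].

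Section 2 gives an example that delimits what can be true, and Section 3 lists the hypotheses. The Lyapunov function is built in Section 4, and the main estimates are derived in Section 5. Section 6 applies them to the process, and Section 7 concludes. Three lemmas of De Giorgi type are proved in the Appendix.

## 2. A Motivating Example

Let $d=3$ and $L_k=\operatorname{div}(a_k\nabla)$, where $a_k=\operatorname{diag}(1,4,1)$ for odd $k$ and $a_k=\operatorname{diag}(4,1,1)$ for even $k$. The fundamental solution of $-L_k$ is $\Gamma_k(x)=c_0(x\cdot a_k^{-1}x)^{-1/2}$, with $c_0$ independent of $k$.

Let $k$ be odd, and let $\nu$ be the uniform density, of unit mass per unit length, on the needle $\{|x_1|<1,\ x_2^2+x_3^2<\varepsilon^2\}$. Integrating first in $x_1$ gives

$$\sup\,\Gamma_k*\nu\le 2c_0\log(1/\varepsilon)+O(1),\qquad \Gamma_{k+1}*\nu(0)\ge4c_0\log(1/\varepsilon).$$

For even $k$ we interchange $x_1$ and $x_2$. Thus, for each $k$, there is a bounded, compactly supported $\nu_k\ge0$ with

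$$\sup\,\Gamma_k*\nu_k<1,\qquad \Gamma_{k+1}*\nu_k(0)\ge\tfrac32. \tag{2.1}$$

Put $\mu_0=\mu_N=0$ and define successively

$$m_k=1+\Gamma_k*\mu_{k-1}(0),\qquad \mu_k=m_kr_k^{-2}\nu_k(\cdot/r_k)\quad(k<N),\qquad u_k=1+\Gamma_k*(\mu_{k-1}-\mu_k).$$

As $r_k\to0$, the potentials of $\mu_k$ tend to zero uniformly outside any neighborhood of the origin. By (2.1), we can therefore choose $r_k$ so small that $\inf u_k>0$ and $\Gamma_{k+1}*\mu_k\le1$ for $|x|\ge\frac14$.

Now choose constants $0<\pi_1\ll\dots\ll\pi_N$ so that each $u_k/\pi_k-u_{k+1}/\pi_{k+1}$ has a positive lower bound. Set

$$\pi_k\lambda_{k,k+1}=\pi_{k+1}\lambda_{k+1,k}=\frac{\mu_k}{u_k/\pi_k-u_{k+1}/\pi_{k+1}},$$

and let all other off-diagonal rates vanish. The net flow from mode $k$ to mode $k+1$ is then $\mu_k$. Hence $u$ solves (1.2) with $f=0$. Since $Q$ is reversible with respect to $\pi$, the functions $u_k/\pi_k$ solve (1.1).

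We draw three conclusions about $U=\sum_ku_k$.

(i) We have $U(0)\ge m_N\ge(3/2)^{N-1}$, while $U\le2N$ for $|x|\ge\frac14$. So the constant in (1.3) grows at least exponentially in $N$ for these operators.

(ii) For $N=2$ we have $U(0)\ge\frac52$, while $U\to2$ away from the origin as $r_1\to0$. These solutions are uniformly bounded, so $U$ has no modulus of continuity independent of the rates.

(iii) For $N=2$ the constant $1$ in $u_2$ may be replaced by any positive number. So individual components satisfy no Harnack inequality independent of the rates.

## 3. The Mathematical Model

Let $\Omega\subset\mathbb R^d$ be a domain, let $\Lambda\ge1$, and let

$$L_k\phi=\operatorname{div}(A_k\nabla\phi+\beta_k\phi)+b_k\cdot\nabla\phi+c_k\phi. \tag{3.1}$$

The matrices $A_k$ need not be symmetric.

**Assumption 3.1.** *The coefficients are measurable, and the following hold a.e. in $\Omega$.*

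(i) *$\xi\cdot A_k\xi\ge\Lambda^{-1}|\xi|^2$ for all $\xi$, and $|A_k|,|\beta_k|,|b_k|,|c_k|\le\Lambda$.*

(ii) *The $\lambda_{kj}$ are locally bounded, $\lambda_{kj}\ge0$ for $j\ne k$, and $\sum_j\lambda_{kj}=0$.*

(iii) *There are positive, locally Lipschitz functions $\pi_k$ such that $\sum_k\pi_k\lambda_{kj}=0$ for all $j$, and $|\nabla\log\pi_k|\le\Lambda$.*

Local boundedness in (ii) serves only to give the equations a meaning. Neither irreducibility nor reversibility is assumed.

Solutions are weak solutions in $W^{1,2}_{\rm loc}(\Omega)^N$, and $f$ is always locally bounded. The *total* $U$ and the *total source* $F$ are

$$(U,F)=\sum_k\pi_k\,(u_k,f_k)\ \text{ for (1.1)},\qquad (U,F)=\sum_k(u_k,f_k)\ \text{ for (1.2)}.$$

We write $\langle w\rangle_{x,r}$ for the mean of $w$ over the ball $B(x,r)$, and abbreviate to $\langle w\rangle_r$ and $B_r$ when $x=0$. The truncated Riesz potential of $F$ is

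$$I_F(x,R)=\int_0^Rr^{1-d}\int_{B(x,r)}F(y)\,dy\,dr.$$

## 4. Ranked Components and a Lyapunov Function

In this section $d\ge2$. We first isolate an inequality in which the rates do not appear.

**Definition 4.1.** Fix $\gamma\ge1$ and an integer $M$. For $p\in(0,\infty)^M$ and $0\le g\in L^1(B_4)$, let $\mathfrak V(p,g)$ be the class of $v\in W^{1,2}(B_4)^M$ with $v_1\le\dots\le v_M$ such that

$$\frac1{t-s}\sum_ip_i\int_{B_\rho\cap\{s<v_i<t\}}|\nabla v_i|^2\le\frac{\gamma}{\sigma-\rho}\sum_ip_i\int_{B_\sigma\cap\{v_i<t\}}|\nabla v_i|+\gamma\int_{B_\sigma}g \tag{4.1}$$

whenever $s<t$ and $0<\rho<\sigma\le4$.

For $\kappa>0$ and $0<r\le1$, the inequality is preserved when $(p,v,g)$ is replaced by any of

$$(p,\kappa v,\kappa g),\qquad(\kappa p,v/\kappa,g),\qquad\big(p,v(r\,\cdot),r^2g(r\,\cdot)\big). \tag{4.2}$$

In statements about $\mathfrak V(p,g)$, constants $C$ depend only on $d,M,\gamma$. In particular, they do not depend on $p$.

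**Lemma 4.1.** *Let Assumption 3.1 hold with $\beta_k=0$, $c_k=0$ and $\overline B_4\subset\Omega$. Suppose that $u$, of any sign, satisfies $L_ku_k+\sum_j\lambda_{kj}u_j\le g_k$, with $g_k\ge0$ bounded. Then there are $M<2^N$, $p\in(0,\infty)^M$ and $v\in\mathfrak V(p,\sum_k\pi_kg_k)$, with $\gamma=\gamma(\Lambda)$, such that each $v_i$ is a minimum of maxima of components of $u$, and*

$$\sum_ip_iH(v_i,\nabla v_i)=\sum_k\pi_k(0)H(u_k,\nabla u_k)\quad\text{a.e., for every function }H. \tag{4.3}$$

*Proof.* Let $\psi$ equal $1$ on $(-\infty,s]$ and $0$ on $[t,\infty)$, and be affine in between. Its primitive $\Psi$ is concave. By Assumption 3.1(ii) and (iii),

$$\sum_k\pi_k\psi(u_k)\sum_j\lambda_{kj}(u_j-u_k)\ge\sum_{k,j}\pi_k\lambda_{kj}\big(\Psi(u_j)-\Psi(u_k)\big)=0. \tag{4.4}$$

Let $\eta$ be a cutoff supported in $B_\sigma$, equal to $1$ on $B_\rho$, with $|\nabla\eta|\le2/(\sigma-\rho)$. Test the $k$th inequality with $\pi_k\psi(u_k)\eta$ and sum over $k$. By (4.4) the coupling term can be dropped, which leaves

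$$\frac1\Lambda\sum_k\int\pi_k|\psi'(u_k)||\nabla u_k|^2\eta\le2\Lambda^2\sum_k\int\pi_k\psi(u_k)|\nabla u_k|(|\nabla\eta|+\eta)+\sum_k\int\pi_kg_k\eta.$$

On $B_4$ we have $e^{-4\Lambda}\le\pi_k/\pi_k(0)\le e^{4\Lambda}$. Hence (4.1) holds for the unordered family $u$ with the weights $\pi_k(0)$.

Let $0=s_0<\dots<s_M$ be the distinct values of $\pi_J=\sum_{k\in J}\pi_k(0)$, $J\subset\mathcal S$. Define

$$p_i=s_i-s_{i-1},\qquad v_i=\min_{J:\,\pi_J\ge s_i}\ \max_{k\in J}u_k.$$

For fixed $x$, arrange the numbers $u_k(x)$ as a nondecreasing step function on $(0,s_M]$, the step $u_k(x)$ having length $\pi_k(0)$. Whatever the order, the jumps occur among the points $s_i$, and the value on $(s_{i-1},s_i]$ is $v_i(x)$. So each value carries the same total weight in the two families. Two Sobolev functions have equal gradients a.e. on the set where they agree. This proves (4.3), and hence (4.1) for $v$. □

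Set $q=1+\frac1{2d}$, let $q'=2d+1$ be its conjugate exponent, and put $a=q'+2$. For $K\ge2$ define

$$\operatorname{osc}(w;r)=\min_{c\in\mathbb R}\langle|w-c|\rangle_r,\qquad \ell_K(w;r)=\max_{l\in\mathbb R}\big\{l-K\langle(l-w)^+\rangle_r\big\}.$$

The second quantity is the mean of the lowest $1/K$ fraction of the values of $w$, in the variational form of [17]. We use only the following direct consequences of the formula. The functional $\ell_K(\cdot\,;r)$ commutes with adding constants and with multiplying by positive constants. It is $K$-Lipschitz for the norm $\langle|\cdot|\rangle_r$, and it lies between the essential infimum and the mean on $B_r$.

The next three lemmas are proved in the Appendix.

**Lemma 4.2.** *Let $v\in\mathfrak V(p,g)$, $l\in(-\infty,\infty]$ and $w_i=p_i(v_i\wedge l)$. For $\frac12\le\rho<\sigma\le4$,*

$$\sum_i\|\nabla w_i\|_{L^q(B_\rho)}\le\frac{C}{(\sigma-\rho)^a}\Big(\sum_i\operatorname{osc}(w_i;\sigma)+\int_{B_\sigma}g\Big). \tag{4.5}$$

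**Lemma 4.3.** *If $v\in\mathfrak V(p,0)$ is nonnegative and $V=\sum_ip_iv_i$, then $\langle V\rangle_2\le C\langle V\rangle_1$.*

**Lemma 4.4.** *For each $\Gamma>0$ there is $K=K(d,\Gamma)\ge2$ with the following property. Suppose that $w\in W^{1,q}(B_1)$ is not constant, and that*

$$\|\nabla(l-w)^+\|_{L^q(B_\rho)}\le\frac{\Gamma}{(\sigma-\rho)^{a}}\|(l-w)^+\|_{L^1(B_\sigma)} \tag{4.6}$$

*for $\frac12\le\rho<\sigma\le1$ and all $l<\operatorname{ess\,sup}_{B_1}w$. Then $\ell_K(w;\frac12)>\ell_K(w;1)$.*

We come to the main step. For $v\in\mathfrak V(p,g)$ and positive numbers $\theta_i$, let

$$\omega(r)=\sum_{i=1}^M\operatorname{osc}(p_iv_i;r),\qquad\Phi(r)=\sum_{i=1}^M\theta_i\,\ell_K(p_iv_i;r).$$

The lowest component that is not nearly constant behaves like a scalar supersolution, so its term in $\Phi$ increases as the ball shrinks. With suitable $\theta_i$, this gain pays for any loss in the components above it.

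**Lemma 4.5.** *For each $\varepsilon>0$ there is $C_\varepsilon=C_\varepsilon(d,M,\gamma)$ with the following property. For every $p$ one can choose $K\in[2,C_\varepsilon]$ and $\theta_0,\dots,\theta_M\in[1,C_\varepsilon]$ so that, for all $g$ and all $v\in\mathfrak V(p,g)$,*

$$\omega(1)\le\Phi(\tfrac12)-\Phi(1)+\theta_0G+\varepsilon\big(\omega(2)+G\big),\qquad G:=\int_{B_2}g. \tag{4.7}$$

*Proof.* Suppose not. Then for each $n$ there is $p^n$ for which no choice with $K,\theta_i\le n$ works. Passing to a subsequence, we may assume that every ratio $p_i^n/p_k^n$ converges in $[0,\infty]$. Let $\Theta$ exceed all the finite limits.

*Step 1. A compact set of limits.* Inequality (4.7) is homogeneous in $(v,g)$, and it is trivial if $\omega(2)+G=0$. So it suffices to consider $v\in\mathfrak V(p^n,g)$ with $\omega(2)+G=1$. Let $\mathcal Z^n\subset[0,1]\times L^1(B_1)^M$ be the set of the corresponding pairs $(G,z)$, where

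$$z_i=p_i^nv_i-\langle p_i^nv_i\rangle_1.$$

By Lemma 4.2 with $l=\infty$, the $z_i$ are bounded in $W^{1,q}(B_1)$ uniformly in $n$. Thus all the $\mathcal Z^n$ lie in one compact set, and

$$\mathcal Z=\bigcap_m\overline{\bigcup_{n\ge m}\mathcal Z^n}$$

is compact. Its elements have components in $W^{1,q}(B_1)$ with mean zero. Put $\mathcal Z_0=\mathcal Z$ and

$$\mathcal Z_k=\{(G,z)\in\mathcal Z:\ G=0,\ z_1=\dots=z_{k-1}=0\},\qquad1\le k\le M+1.$$

*Step 2. If $(0,z)\in\mathcal Z_k$ with $1\le k\le M$, then $z_k$ satisfies (4.6) with $\Gamma=C\Theta$.* Along a subsequence, choose $v^n\in\mathfrak V(p^n,g^n)$ whose pairs $(G^n,z^n)$ converge to $(0,z)$. Fix $l<\operatorname{ess\,sup}z_k$ and define the number $l^n$ by

$$p_k^n(l^n-v_k^n)=l-z_k^n.$$

Apply (4.5) to $v^n$ at the level $l^n$, with $\sigma\le1$. The left side is at least $\|\nabla(l-z_k^n)^+\|_{L^q(B_\rho)}$. On the right side the integral of $g^n$ tends to zero. For the $i$th oscillation there are three cases.

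If $i<k$, it is at most $\operatorname{osc}(z_i^n;\sigma)$, which tends to zero.

If $i\ge k$, it is at most $\langle p_i^n(l^n-v_i^n)^+\rangle_\sigma$. When $p_i^n/p_k^n$ has a finite limit, this is at most $\Theta\langle(l-z_k^n)^+\rangle_\sigma$ for large $n$, because $v_i^n\ge v_k^n$.

Finally, suppose that $i>k$ and $p_i^n/p_k^n\to\infty$. Write $p_i^n(l^n-v_i^n)=t_n-z_i^n$, where $t_n$ is a constant. Choose $l'\in(l,\operatorname{ess\,sup}z_k)$. For large $n$, the measure of $\{z_k^n>l'\}\cap B_1$ is bounded away from zero. On this set the inequality $v_i^n\ge v_k^n$ gives

$$t_n\le z_i^n-(l'-l)\,p_i^n/p_k^n.$$

Averaging over the set shows that $t_n\to-\infty$. Since $z_i^n$ converges in $L^1(B_1)$, it follows that $(t_n-z_i^n)^+\to0$ in $L^1(B_1)$. So this term also tends to zero.

Weak lower semicontinuity of the $L^q$ norm now gives (4.6).

*Step 3. Choice of the weights.* Take $K=K(d,C\Theta)$ from Lemma 4.4, and consider the continuous functions

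$$\Delta_0(G,z)=G,\qquad\Delta_k(G,z)=\ell_K(z_k;\tfrac12)-\ell_K(z_k;1)\quad(1\le k\le M).$$

By Step 2 and Lemma 4.4, $\Delta_k>0$ on $\mathcal Z_k\setminus\mathcal Z_{k+1}$ and $\Delta_k=0$ on $\mathcal Z_{k+1}$, for $0\le k\le M$.

The function $E_{M+1}=\varepsilon-\sum_i\operatorname{osc}(z_i;1)$ is positive on $\mathcal Z_{M+1}$. Suppose that $E_{k+1}$ is continuous, and positive on $\mathcal Z_{k+1}$. Then $\Delta_k$ is bounded away from zero on the compact set $\mathcal Z_k\cap\{E_{k+1}\le0\}$. Hence $E_k=E_{k+1}+\theta_k\Delta_k$ is positive on $\mathcal Z_k$ for some $\theta_k\ge1$. By downward induction,

$$E_0=\varepsilon-\sum_{i=1}^M\operatorname{osc}(z_i;1)+\sum_{k=0}^M\theta_k\Delta_k>0\quad\text{on }\mathcal Z.$$

For all large $n$, this choice of $K$ and $\theta_i$ fails for $p^n$. So $\mathcal Z^n$ contains a point at which $E_0<0$. These points accumulate at a point of $\mathcal Z$, a contradiction. □

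## 5. Potential Estimates and Harnack's Inequality

**Theorem 5.1.** *Let Assumption 3.1 hold, and let $u\ge0$ solve (1.1) or (1.2) with $f\ge0$. There is $C=C(d,N,\Lambda)$ such that*

$$C^{-1}\Big(\langle U\rangle_{x,R}+I_F(x,R/8)\Big)\le U(x)\le C\Big(\langle U\rangle_{x,2R}+I_F(x,4R)\Big) \tag{5.1}$$

*whenever $x$ is a Lebesgue point of $u$, $0<R\le1$ and $\overline B(x,4R)\subset\Omega$.*

*Proof.* By translation and scaling, take $x=0$ and $R=1$. We first treat (1.1) with $d\ge2$, $\beta_k=0$ and $c_k=0$, and prove

$$C^{-1}\big(\langle U\rangle_2+I_F(0,\tfrac14)\big)\le U(0)\le C\big(\langle U\rangle_2+I_F(0,4)\big). \tag{5.2}$$

*Step 1. Summation over scales.* Let $v\in\mathfrak V(p,g)$ have a Lebesgue point at $0$, and let $\varepsilon\le\frac12$. Put

$$r_j=2^{-j},\qquad G_j=r_j^{2-d}\int_{B_{2r_j}}g,\qquad T=\sum_{j\ge0}\omega(r_j).$$

The weights $p$ do not change under dilation, so the same $K$ and $\theta_i$ serve at every scale. Lemma 4.5, applied to $v(r_j\,\cdot)$, gives

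$$\omega(r_j)\le\Phi(r_{j+1})-\Phi(r_j)+2C_\varepsilon G_j+\varepsilon\,\omega(2r_j).$$

We sum over $0\le j\le J$, absorb the last terms, and let $J\to\infty$. Since $\ell_K(p_iv_i;r)\to p_iv_i(0)$ as $r\to0$, we obtain

$$\tfrac12T+\Phi(1)\le\sum_{i=1}^M\theta_ip_iv_i(0)+\varepsilon\,\omega(2)+2C_\varepsilon\sum_{j\ge0}G_j. \tag{5.3}$$

*Step 2. The lower bound.* Apply Lemma 4.1 to $u$ with $g_k=0$. Then $v\ge0$, and $0$ is a Lebesgue point of $v$. By (4.3), $V=\sum_ip_iv_i$ is comparable to $U$ on $B_4$, and $V(0)=U(0)$. Since $\Phi(1)\ge0$, (5.3) gives

$$\tfrac12T\le C_\varepsilon U(0)+\varepsilon\,\omega(2)<\infty.$$

Also $|\langle V\rangle_{r/2}-\langle V\rangle_r|\le(2^d+1)\,\omega(r)$. Together with Lemma 4.3, this yields

$$\omega(2)\le\langle V\rangle_2\le C\langle V\rangle_1\le C_1\big(U(0)+T\big),$$

where $C_1\ge1$ does not depend on $\varepsilon$. Choosing $\varepsilon=1/(4C_1)$, we conclude that

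$$T+\langle U\rangle_2\le CU(0). \tag{5.4}$$

For $r\le1$, test (1.1) with $\pi_k\eta$, where $\eta$ is a cutoff between $B_{r/4}$ and $B_{r/2}$, and sum over $k$. The coupling terms cancel. By (4.3), and Lemma 4.2 applied to $v(r\,\cdot)$,

$$r^{2-d}\int_{B_{r/4}}F\le Cr^{1-d}\sum_ip_i\int_{B_{r/2}}|\nabla v_i|\le C\omega(r).$$

Summing over $r=r_j$ gives $I_F(0,\frac14)\le CT$. With (5.4), this proves the first inequality in (5.2).

*Step 3. The upper bound.* Apply Lemma 4.1 to $-u$ with $g_k=f_k$, and use (5.3) with $\varepsilon=\frac12$. Now $v\le0$ and $g=F$, so

$$U(0)\le\sum_i\theta_ip_i|v_i(0)|\le-\Phi(1)+\omega(2)+C\sum_jG_j.$$

Taking $l=0$ in the definition of $\ell_K$ gives $-\Phi(1)\le C\langle U\rangle_1$. Moreover, $\omega(2)\le C\langle U\rangle_2$ and $\sum_jG_j\le CI_F(0,4)$. This completes the proof of (5.2).

*Step 4. Lower order terms.* For (1.1) in general, with any $d\ge1$, we use the familiar device of adding a variable. On $\Omega\times\mathbb R$, the functions $e^su_k(x)$ solve (1.1) with sources $e^sf_k(x)$, the same $Q$ and $\pi$, and the coefficients

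$$\tilde A_k=\begin{pmatrix}A_k&\beta_k\\0&\Lambda^3\end{pmatrix},\qquad\tilde b_k=(b_k,\ c_k-\Lambda^3),\qquad\tilde\beta_k=0,\qquad\tilde c_k=0.$$

These satisfy Assumption 3.1 with a constant depending only on $\Lambda$. The ball of radius $r$ in $\mathbb R^{d+1}$ contains $B_{r/2}\times(-\frac r2,\frac r2)$ and is contained in $B_r\times(-r,r)$. Hence (5.2) in dimension $d+1$ gives (5.1).

*Step 5. The forward system.* If $u$ solves (1.2), then the functions $u_k/\pi_k$ solve (1.1) with sources $f_k/\pi_k$, operators $\phi\mapsto\pi_k^{-1}L_k(\pi_k\phi)$, and rates $\hat\lambda_{kj}=\pi_j\lambda_{jk}/\pi_k$. These operators have the form (3.1), with the same $A_k$ and with lower order coefficients bounded in terms of $\Lambda$. The rates $\hat\lambda_{kj}$ satisfy Assumption 3.1(ii) and (iii) with the same $\pi$. The functions $U$ and $F$ are unchanged, so (5.1) follows. □

**Theorem 5.2 (Harnack's Inequality).** *Let Assumption 3.1 hold, and let $\Omega'\Subset\Omega$ be open. There is $C=C(\Omega,\Omega',d,N,\Lambda)$ such that every nonnegative solution of (1.1) or (1.2) with $f=0$ satisfies*

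$$\operatorname*{ess\,sup}_{\Omega'}U\le C\operatorname*{ess\,inf}_{\Omega'}U.$$

*Proof.* Let $x,y$ be Lebesgue points with $|x-y|\le R/2$, where $R\le1$ and $\overline B(x,4R)\subset\Omega$. Apply (5.1) at $y$ with radius $R/4$, and at $x$ with radius $R$. This gives

$$U(y)\le C\langle U\rangle_{y,R/2}\le C\langle U\rangle_{x,R}\le CU(x).$$

A chain of balls finishes the proof. □

The regularity of $\pi$ cannot be reduced to continuity. The next example realizes the operator of Gilbarg and Serrin [10] by switching among three operators with constant coefficients.

**Example 5.1.** Let $d=2$, $N=3$ and $\Omega=B_1$. Let $e_1,e_2,e_3$ be unit vectors at angles $0^\circ,60^\circ,120^\circ$, and let $L_k=\operatorname{div}(a_k\nabla)$ with $a_k=I+2e_k\otimes e_k$. For every unit vector $\xi$,

$$\sum_ka_k=6I,\qquad\sum_k(\xi\cdot e_k)^2a_k=\tfrac94I+\tfrac32\,\xi\otimes\xi.$$

Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. With $r=|x|$, $\xi=x/r$ and $n\ge1$, put

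$$\kappa(r)=\frac{\chi(nr)}{2\log(e/r)},\qquad\varrho(r)=\frac1{1+\kappa(r)}\exp\int_r^1\frac{\kappa(s)\,ds}{(1+\kappa(s))s},$$

$$u_k=\varrho\,\Big(\tfrac16+\kappa\big(\tfrac23(\xi\cdot e_k)^2-\tfrac14\big)\Big).$$

These functions are smooth, $U=\sum_ku_k=(\frac12+\frac\kappa4)\varrho$, and $u_k\ge U/15$. The matrix $\sum_ku_ka_k=\varrho(I+\kappa\,\xi\otimes\xi)$ is divergence free, because $((1+\kappa)\varrho)'=-\kappa\varrho/r$. Hence $\sum_kL_ku_k=0$.

For large $t$, define

$$\pi_k=\frac{u_k-t^{-1}L_ku_k}{U},\qquad\lambda_{jk}=t\pi_k\quad(j\ne k).$$

Then $\pi$ is the invariant probability vector of $Q$, and $u$ solves (1.2) with $f=0$. Choose $t=t_n$ so that $\|\pi_k-u_k/U\|_{C^1}\le1/(240n)$. As $n$ varies, the $\pi_k$ are then equicontinuous, and

$$\pi_k\ge\tfrac1{16},\qquad|\nabla\log\pi_k|\le\frac{C}{r\log(e/r)}\in L^2(B_1).$$

Nevertheless $U(0)\to\infty$ as $n\to\infty$, while $U$ stays bounded on $|x|=\frac12$.

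## 6. Invariant Densities, Occupation Times and Hitting Probabilities

Consider the controlled switching diffusion of [9] under a fixed Markov policy. By [9, Theorem 3.1], it is a strong Feller process with a generator of the form

$$(\mathcal L\phi)_k=\operatorname{tr}(a_kD^2\phi_k)+b_k\cdot\nabla\phi_k+\sum_j\lambda_{kj}\phi_j.$$

**Assumption 6.1.** *In $\Omega$, the symmetric matrices $a_k$ are $\Lambda$-Lipschitz, $\Lambda^{-1}I\le a_k\le\Lambda I$, $|b_k|\le\Lambda$, and the rates satisfy Assumption 3.1(ii) and (iii).*

The adjoint operators $L_k\varphi=\operatorname{div}\big(a_k\nabla\varphi+(\operatorname{div}a_k-b_k)\varphi\big)$ satisfy Assumption 3.1(i) with a constant depending on $d$ and $\Lambda$. We need a qualitative regularity fact of a known kind; compare [3], [18].

**Lemma 6.1.** *Under Assumption 6.1, let $\mu_k$ be nonnegative Radon measures on $\Omega$ such that*

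$$\sum_k\int(\mathcal L\phi)_k\,d\mu_k=-\sum_k\int\phi_kf_k\,dx,\qquad\phi\in C_c^\infty(\Omega)^N,$$

*with $f$ bounded. Then the $\mu_k$ have densities in $W^{1,2}_{\rm loc}(\Omega)$, which solve (1.2).*

*Proof.* Let $\mu_k^\delta$ be a mollification of $\mu_k$ at scale $\delta$. Since $a_k$ is Lipschitz, mollifying the equation gives, locally,

$$\operatorname{div}(a_k\nabla\mu_k^\delta)=\operatorname{div}H^\delta+h^\delta,\qquad|H^\delta(x)|+|h^\delta(x)|\le C'\Big(1+\delta^{-d}\sum_j\mu_j(B(x,\delta))\Big).$$

Here $C'$ may depend on the rates. The data are bounded in $L^1_{\rm loc}$. By duality with the $W^{2,s}$ estimate for $s>d$, the $\mu_k^\delta$ are bounded in $L^r_{\rm loc}$ for some $r>1$. Once all the $\mu_j$ lie in $L^r_{\rm loc}$ with $1<r<\infty$, the data are bounded in $L^r_{\rm loc}$, and the interior gradient estimate puts $\mu_k$ in $W^{1,r}_{\rm loc}$. Repeating this with the Sobolev embedding, we reach $r\ge2$ in finitely many steps. □

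**Corollary 6.1.** *Under Assumption 6.1, suppose that the process has an invariant probability measure. Then the density of its marginal on $\mathbb R^d$ satisfies (1.3), with $C=C(\Omega,\Omega',d,N,\Lambda)$.*

*Proof.* Combine Lemma 6.1, for $f=0$, with Theorem 5.2. □

**Theorem 6.1.** *Let $d\ge3$, and let Assumption 6.1 hold in $\Omega=B_5$. Let $\tau$ be the exit time of $X$ from $B_5$, and put $B=B_{1/32}$. The following hold for all $x\in B$ and all $i\in\mathcal S$, with constants of comparison depending only on $d,N,\Lambda$.*

(i) *For every bounded Borel $h\ge0$ vanishing outside $B$,*

$$E_{x,i}\int_0^\tau h(X(t))\,dt\asymp\int|x-y|^{2-d}h(y)\,dy.$$

(ii) *For every open $O\Subset B$,*

$$P_{x,i}\big(X\text{ hits }O\text{ before }\tau\big)\asymp P_x\big(\text{Brownian motion hits }O\big).$$

*Proof.* (i) Start the process in mode $i$, with $X(0)$ having a bounded density $F$ that vanishes outside $B$. Define

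$$\mu_k(A)=E\int_0^\tau \mathbf 1\{X(t)\in A,\ S(t)=k\}\,dt.$$

Itô's formula for $e^{\kappa x_1}$, with $\kappa=\kappa(\Lambda)$ large, gives $E\tau\le C$. The rates do not enter, since this function does not depend on the mode.

By Dynkin's formula, Lemma 6.1 applies with $f_i=F$ and $f_k=0$ for $k\ne i$. The total density $U$ has integral $E\tau\le C$. Any two points of $B$ are at distance less than $\frac1{16}$, so (5.1) with $R=1$ gives

$$U(y)\asymp\int|x-y|^{2-d}F(x)\,dx\qquad\text{for a.e. }y\in B.$$

Integrating against $h$ yields (i) averaged against $F$. Both sides of (i) are continuous in $x\in B$, the left side by the strong Feller property. It remains to let $F$ concentrate at a point.

(ii) Let $W$ be a Brownian motion, let $e(x)$ be its probability of hitting $O$, and set

$$e_n(x)=1-E_x\exp\Big(-n\int_0^\infty\mathbf 1_O(W(t))\,dt\Big),\qquad h_n=n\mathbf 1_O(1-e_n).$$

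By the Markov property, $e_n(x)=E_x\int_0^\infty h_n(W(t))\,dt$, so $e_n$ is continuous. Since $O$ is open, $e_n\uparrow e$. By (i),

$$w_n(x,i):=E_{x,i}\int_0^\tau h_n(X(t))\,dt\asymp e_n(x)\qquad\text{on }B\times\mathcal S.$$

Write $T_A$ for the entrance time of $X$ into $A$. The strong Markov property at $T_O$ gives $w_n(x,i)\le CP_{x,i}(T_O<\tau)$. Letting $n\to\infty$ proves the lower bound.

If $A\subset O$ is compact, then $e_n\ge\frac12$ on $A$ for large $n$, by Dini's theorem. The strong Markov property at $T_A$ now gives $P_{x,i}(T_A<\tau)\le Cw_n(x,i)\le Ce(x)$. Exhausting $O$ by compact sets proves the upper bound. □

*Remark 6.1.* If the same $\pi(x)$ is invariant for the rate matrices of all control actions, these estimates are also uniform over Markov policies. This is so when the controlled rates have the form $\vartheta(x,u)\lambda_{kj}$, where $\vartheta$ is a scalar function of the position and the action, and $[\lambda_{kj}]$ is a constant irreducible matrix.

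## 7. Conclusions

For balanced switching among uniformly elliptic operators in divergence form, the total of a nonnegative solution satisfies the Harnack inequality and the potential estimates of a scalar equation, whatever the size of the rates. Individual components do not share this property, and the total has no modulus of continuity uniform in the rates. Because Lemma 4.5 is proved by compactness, our constant is not explicit. Section 2 gives an exponential lower bound for its growth in $N$, and we have not determined the true order.

## Appendix

We prove Lemmas 4.2–4.4. The tools are De Giorgi's level set method, as presented in [11], and the truncation estimate for equations with $L^1$ data from [2]. The point requiring care is that no constant may depend on $p$.

*Proof of Lemma 4.2.* Put

$$Y(\sigma)=\sum_i\|\nabla w_i\|_{L^1(B_\sigma)},\qquad D=\frac{\gamma Y(\sigma)}{\sigma-\rho}+\gamma\int_{B_\sigma}g.$$

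We may assume $D>0$. Fix $i$ and write $w=w_i$. For all $s<t$,

$$\int_{B_\rho\cap\{s<w<t\}}|\nabla w|^2\le(t-s)D. \tag{A.1}$$

Indeed, it suffices to consider $t\le p_il$, and then (A.1) follows from (4.1) at the levels $s/p_i$ and $t/p_i$, multiplied by $p_i$.

Let $m$ be a median of $w$ on $B_\rho$, and put $n=d/(d-1)$. All sets below are subsets of $B_\rho$. Apply the Sobolev–Poincaré inequality with exponent $2n$ to the truncation of $w-m$ at $\pm h$. By (A.1),

$$|\{|w-m|\ge h\}|\le C(D/h)^n,\qquad\text{and so}\qquad|\{|\nabla w|>t\}|\le C(D/h)^n+2hD/t^2.$$

The choice $h=D(t/D)^{2/(n+1)}$ bounds the last expression by $C(D/t)^{2d/(2d-1)}$. Since $q<2d/(2d-1)$,

$$\|\nabla w\|_{L^q(B_\rho)}\le CD. \tag{A.2}$$

Now let $0<\delta<1$ and $y=\|w-m\|_{L^1(B_\rho)}$, so that $y\le C\operatorname{osc}(w;\sigma)$. Use (A.1) on $\{|w-m|<\delta^2D\}$, and (A.2) with Hölder's and Chebyshev's inequalities on its complement. This gives

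$$\|\nabla w\|_{L^1(B_\rho)}\le C\delta D+CD\Big(\frac{y}{\delta^2D}\Big)^{1/q'}\le C\delta D+C\delta^{-1-q'}y.$$

In the last step we used $s^{1/q'}\le\delta+\delta^{1-q'}s$ for $s\ge0$. Sum over $i$, and take $\delta$ to be a small multiple of $\sigma-\rho$. Then

$$Y(\rho)\le\tfrac12Y(\sigma)+C(\sigma-\rho)^{-1-q'}\Big(\sum_i\operatorname{osc}(w_i;\sigma)+\int_{B_\sigma}g\Big).$$

The same inequality holds for any two radii in $[\rho,\sigma]$, with the bracket kept at the radius $\sigma$. The iteration lemma [11, Lemma 6.1] says that the term $\frac12Y(\sigma)$ may then be deleted, at the cost of a larger $C$. We use the resulting bound for $Y(\frac{\rho+\sigma}2)$ in (A.2), written for the radii $\rho$ and $\frac{\rho+\sigma}2$. This gives (4.5). □

*Proof of Lemma 4.3.* By homogeneity, it suffices to show that $\int_{B_1}V\le1$ implies $\int_{B_2}V\le C$. For $l>0$ put

$$Z(l,\rho)=\sum_ip_i\int_{B_\rho}v_i\wedge l.$$

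By Lemma 4.2 and Poincaré's inequality,

$$\|p_i(v_i\wedge l)\|_{W^{1,q}(B_\rho)}\le C(\sigma-\rho)^{-a}Z(l,\sigma),\qquad2\le\rho<\sigma\le4. \tag{A.3}$$

Let $l_1\le\dots\le l_M$ be the numbers $1/p_i$ in increasing order. Put $l_{M+1}=\infty$ and $\rho_m=4-2(m-1)/M$. We show by induction that $Z(l_m,\rho_m)\le C$. For $m=1$ this holds because $p_il_1\le1$ for all $i$, and the case $m=M+1$ is the lemma.

Assume the bound for some $m\le M$. By the second transformation in (4.2), we may take $l_m=1$. Write $L=l_{m+1}$. Call $i$ *heavy* if $p_i\ge1$; the other indices satisfy $p_i\le1/L$. Then $Z(l,\rho_m)\le Cl$ for $l\ge1$, and

$$Z(2l,\rho)\le Z(l,\rho)+\sum_{i\text{ heavy}}p_il\,|\{v_i>l\}\cap B_\rho|+Cl/L. \tag{A.4}$$

Let $\sigma_j=\rho_{m+1}+\frac1{M(j+1)}$, so that $\sigma_0=\rho_m-\frac1M$.

We first show that $Z$ grows sublinearly in $l$. Fix $j_0\ge1$ with $2^{-j_0}\le\frac12|B_1|$. Let $i$ be heavy and $j\ge j_0$. Since $\int_{B_1}v_i\le1$, the function $p_i(v_i\wedge2^{j+1}-2^j)^+$ vanishes on at least half of $B_1$. The $L^1$ Poincaré inequality, Hölder's inequality and (A.3) give

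$$p_i\,|\{v_i>2^{j+1}\}\cap B_{\sigma_0}|\le C\,|\{2^j<v_i<2^{j+1}\}\cap B_{\sigma_0}|^{1/q'}.$$

The sets on the right are disjoint, and the left side is nonincreasing in $j$. Raising to the power $q'$ and summing, we get

$$p_i\,|\{v_i>2^n\}\cap B_{\sigma_0}|\le Cn^{-1/q'},\qquad n\ge2j_0.$$

By (A.4),

$$Z(2^n,\sigma_0)\le H_n:=C_2\,2^nn^{-1/q'}\qquad\text{if }n\ge2j_0\text{ and }2^n\le L. \tag{A.5}$$

We next show that $Z$ stays bounded up to the level $L$. Fix a large $n$, to be chosen in terms of $d,M,\gamma$. If $2^n>L$, then $Z(L,\rho_m)\le C2^n$, and we are done. Otherwise put $z_j=Z(2^{n+j},\sigma_j)$. For heavy $i$ and $l=2^{n+j}$, Chebyshev's inequality and (A.3) give

$$p_il\,|\{v_i>l\}\cap B_{\sigma_{j+1}}|\le l^{1-q}\big(C(j+1)^{2a}z_j\big)^q.$$

Hence, by (A.4),

$$z_{j+1}\le z_j+C(j+1)^{2aq}\,2^{-(n+j)(q-1)}z_j^q+C2^{n+j}/L.$$

Suppose that $2^{n+j}\le L$ and $z_0,\dots,z_j\le2H_n$. Summing these inequalities and using (A.5), we find

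$$z_{j+1}\le H_n+CH_n(2^{-n}H_n)^{q-1}+C.$$

Since $2^{-n}H_n\to0$ and $H_n\to\infty$, we can choose $n$ so that the right side is at most $2H_n$. Induction on $j$ gives $Z(L,\rho_{m+1})\le2H_n$, by monotone convergence if $L=\infty$. □

*Proof of Lemma 4.4.* Here constants depend on $d$ and $\Gamma$. Let $l<\operatorname{ess\,sup}w$ and $h>0$, and put

$$l_n=l-h+2^{-n}h,\qquad\rho_n=\tfrac12+2^{-n-1},\qquad y_n=h^{-1}\|(l_n-w)^+\|_{L^1(B_{\rho_n})}.$$

By (4.6) and Poincaré's inequality, $\|(l_n-w)^+\|_{L^q(B_{\rho_{n+1}})}\le C2^{an}hy_n$. Also $|\{w<l_{n+1}\}\cap B_{\rho_n}|\le2^{n+1}y_n$. Hölder's inequality gives

$$y_{n+1}\le C2^{(a+1)n}y_n^{1+1/q'}.$$

Thus $y_n\to0$ whenever $y_0$ is below a fixed threshold. Consequently there is $K_0=K_0(d,\Gamma)\ge1$ such that

$$\operatorname*{ess\,inf}_{B_{1/2}}w\ge l-K_0\langle(l-w)^+\rangle_1. \tag{A.6}$$

The right side is continuous in $l$, and nonincreasing for $l\ge\operatorname{ess\,sup}w$. So (A.6) holds for every real $l$.

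Take $K=2K_0$, and let $l^*$ attain the maximum that defines $\ell_K(w;1)$. By (A.6),

$$\ell_K(w;\tfrac12)\ge\ell_K(w;1)+K_0\langle(l^*-w)^+\rangle_1.$$

It remains to show that the last term is not zero. Suppose that it is, and subtract a constant so that $l^*=0$. Then $w\ge0$ and $\ell_K(w;1)=0$. Hence $t\le K\langle(t-w)^+\rangle_1$ for every $t>0$, and letting $t\downarrow0$ gives $|\{w=0\}|\ge|B_1|/K$.

Since $w$ is not constant, there is $\rho\in[\frac12,1)$ such that both $\{w=0\}$ and $\{w>0\}$ have positive measure in $B_\rho$. By (4.6), the functions $(1-w/t)^+$ are bounded in $W^{1,q}(B_\rho)$ as $t\downarrow0$. Since $q>1$, their limit, the indicator of $\{w=0\}$, belongs to $W^{1,q}(B_\rho)$. But an indicator in this space has zero gradient and is therefore constant. This contradiction proves the lemma. □
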